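# EXPLORATION FOR A MAXIMUM STAYS FIBONACCIAN WHEN A FEW VALUES ARE FALSE

Claude

*Autonomous unpublished manuscript*

#### SUMMARY

With $n$ correct values of a unimodal function, Fibonacci search confines the maximum to a unit interval, starting from any interval shorter than the Fibonacci number $F_n$. We allow up to $k$ of the $n$ values to be wrong by arbitrary amounts. For nonrandomized procedures that must always succeed, the greatest starting length is shown to be
$$(\sqrt5+o(1))^k\,F_n\Big/\binom nk \qquad\text{as } k/n\to0 .$$
For every fixed $k$ this gives the exact leading term. The formula also holds when the errors are persistent, or are all underestimates.

---

The optimality of Fibonacci search is due to Kiefer [1], and we start from the form Johnson [2] gave to it. Each step of that search discards part of the interval for good, so one spoiled measurement can lose the maximum. The purpose of this paper is to remove the assumption that every value is correct, and to find what its removal costs.

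**Definition:** A function $f$ on $[0,L]$ is *unimodal with peak* $x^*$ if it increases strictly on $[0,x^*]$ and decreases strictly on $(x^*,L]$, or does so on $[0,x^*)$ and $[x^*,L]$. A *procedure* chooses $n$ points one after another, without randomization and with repetitions allowed. At each point it receives a real number, the *reading*. A reading is *false* if it differs from the value of $f$. Let $F_{n,k}$ be the supremum of the $L$ for which some procedure names an interval of length at most 1 containing the peak, for every unimodal $f$, whenever at most $k$ readings are false.

The theorem of [1, 2] is that $F_{n,0}=F_n$, where $F_0=F_1=1$ and $F_n=F_{n-1}+F_{n-2}$. It has been extended to simultaneous evaluations [3], delayed results [4] and a prescribed first point [5], always with correct values.

False answers have been studied at length for yes-or-no questions; see the survey [9]. With a fixed number $k$ of lies, $n$ such questions distinguish asymptotically $2^n/\binom nk$ objects [8]. The work closest to ours is that of Rivest, Meyer, Kleitman, Winklmann and Spencer [7], who find one of $N$ ordered objects with $\log_2N+k\log_2\log_2N+O(k\log k)$ comparisons. Spending two neighboring readings on each comparison adapts their method to our problem, but reaches lengths of order at most $2^{n/2}$. To reach the Fibonacci rate, readings must be reused, and then one false reading can spoil many comparisons. We know of no earlier determination of the order of $F_{n,k}$, even for $k=1$.

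**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $\gamma>0$ such that, whenever $0\le k\le\gamma n$,*
$$(\sqrt5-\epsilon)^k\,\frac{F_n}{\binom nk}\ \le\ F_{n,k}\ \le\ (\sqrt5+\epsilon)^k\,\frac{F_n}{\binom nk}.$$

The case $k=0$ is the theorem of [1, 2], the only outside result we use. For $k\ge1$ we first give a procedure and then prove the upper bound.

Weighting candidates by the number of answers they contradict is the method of Berlekamp [6] and of [7], and multiplying the weights by a factor is standard in noisy binary search (see [10]). The upper bound refines Johnson's induction. Throughout, $\tau=\frac12(1+\sqrt5)$, so that $F_n\sim\tau^{n+1}/\sqrt5$, and $\log$ without a base is natural.

#### The Procedure

*Charges.* Write $v(q)$ for the reading at $q$. No point will be read twice.

The procedure may hold an *incumbent* point $m$, and on each side of it at most one *guard*. A point $x$ is *behind* $g$ if $g$ lies strictly between $x$ and the incumbent. The *bracket* is the closed interval of points behind no guard. At the start there is no incumbent and no guard.

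Each new point $q$ is taken in the interior of the bracket, and one of four rules is applied.

- **R0.** If there is no incumbent, $q$ becomes the incumbent.
- **R1.** If $v(q)>v(m)$, then $q$ becomes the incumbent and $m$ its only guard. All points behind this guard are *charged*.
- **R2.** If $v(q)\le v(m)$, and $v(q)\ge v(g)$ in case there is a guard $g$ on the side of $q$, then $q$ becomes the guard on that side. All points behind $q$ are charged.
- **R3.** If there is a guard $g$ on the side of $q$ and $v(q)<v(g)$, the whole bracket is charged. The incumbent and guards are dropped.

Every guard has $v(g)\le v(m)$, so exactly one rule applies.

**Lemma 1.** *The number of charges on the peak never exceeds the number of false readings.*

Proof. Let $e$ count the charges on $x^*$, and let $E$ count the false readings other than that of the current incumbent. We maintain two statements.

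(i) Either $E\ge e$, or we are in the *exceptional case*: $E=e-1$ and $x^*$ is behind a guard $g$ with $f(g)\le v(g)$.

(ii) If $x^*$ is in the bracket, the incumbent's reading is true, and some guard's reading is false, then $E\ge e+1$.

In the exceptional case $f<v(g)$ throughout the interior of the bracket. Any reading there that is at least $v(g)$ is therefore too high. This applies to the incumbent, so (i) implies the lemma.

Both statements hold at the start and are preserved by R0.

Under R1 the reading at $m$ begins to count in $E$. Suppose first that $E\ge e$. If $v(m)$ is false, $E$ rises by one, which gives (i). It also gives (ii), because a peak in the new bracket is not charged. If $v(m)$ is true, (ii) is vacuous, and a charge on $x^*$ leads at worst to the exceptional case with guard $m$.

Suppose instead that R1 is applied in the exceptional case. Then $v(m)$ and $v(q)$ are both too high. So $E$ rises by one, the new guard has $f(m)<v(m)$, and (i) follows. Statement (ii) is vacuous.

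Under R2, suppose $x^*$ is behind $q$, so that (ii) is vacuous. If $E\ge e$ beforehand, then either $v(q)$ is false or $f(q)=v(q)$, and (i) follows. In the exceptional case $v(q)$ is too high, and (i) follows again.

If under R2 the peak is not behind $q$, it was not behind any guard that $q$ replaces, and (i) persists. So does (ii). Indeed, for a peak in the bracket we had $E\ge e$, and a false guard either is $q$, which raises $E$, or was a guard before.

Under R3 the readings at $q$ and $m$ both begin to count, and we must obtain $E\ge e$. A peak outside the bracket is not charged, and in the exceptional case $v(m)$ is false. Now let the peak be in the bracket, so that $E\ge e$ beforehand. The point $q$ lies between $g$ and $m$ and has a lower reading than both, so one of these three readings is false. If $v(q)$ or $v(m)$ is false, it pays for the new charge. Otherwise (ii) does. ∎

*Parameters.* Fix a small $\delta>0$, let $k\ge1$, and put $p=k/n$. In this section $p$ is sufficiently small, and $O$ and $o$ refer to $p\to0$ with $\delta$ fixed, uniformly in everything else. Put
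$$T=\lceil 40k\log(1/p)\rceil=o(n),\qquad M=n-T,\qquad N_t=(1+\delta)n-t .$$

Before step $t$, the points $q_1,\dots,q_{t-1}$ already read divide $(0,L)$ into open *gaps*. All points of a gap carry the same number $e$ of charges. Let $J_t$ be the largest value of $k-e$ over gaps longer than 1, or 0 if there is no such nonnegative value. Then $J_t$ is nonincreasing.

For $t\le M$ let
$$w_t=\sqrt5\,(J_t+\delta k)/N_t,$$
and let $u_t$ be the positive root of $u^2+(1-w_t)u=1$. For $M<t\le n$ let
$$w_t=p^{1/4},\qquad u_t=F_{n-t}/F_{n-t+1}.$$
For all $t$ we have $p^2\le w_t\le 1/30$ and $1/2\le u_t\le1$. Also $u_t\le2/3$ for $t<n$.

Finally put $\alpha_1=L$, $\beta_t=u_t\alpha_t$, $\xi_t=\beta_t/n^2$, and, for $t<n$,
$$\alpha_{t+1}=\theta_t\beta_t,\qquad \theta_t=\max\Big(1+n^{-2},\ \frac{1/u_t-1+w_t+3n^{-2}}{u_{t+1}}\Big).$$
Thus $\beta_{t+1}\ge\beta_t/2$, and
$$\alpha_{t+1}\ge\beta_t+\xi_t,\qquad \beta_{t+1}\ge\alpha_t-\beta_t+w_t\beta_t+3\xi_t. \tag{1}$$

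*Choice of the points.* We keep a mass distribution on $[0,L]$, initially of density 1. The two sides of the incumbent are called *long* and *short*. Step $t$ has three parts.

1. Choose an unread point $q_t$ on the long side, interior to the bracket, with mass at most $\beta_t$ behind it and at most $\alpha_t-\beta_t+\xi_t$ between it and $m$. If there is no incumbent, impose these two bounds on the masses to the right and to the left of $q_t$.
2. Spread an extra mass $\xi_t$ uniformly over each of two *markers* $[q_t-r,q_t]$ and $[q_t,q_t+r]$. Here $0<r<1/2$, and $r$ is so small that the markers lie in the bracket and avoid $m$.
3. Take the reading and apply R0–R3. Multiply the density on the charged set by $w_t$.

**Lemma 2.** *The choice is always possible. The sides can be named so that before step $t$ the long and short sides have masses at most $\alpha_t$ and $\beta_t$. If there is no incumbent, the total mass is at most $\alpha_t$.*

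Proof. We use induction and omit the index $t$. After R0 call the right side long. After R1 or R2 call the side of the new guard short.

With these names, every guard present before step $t$ was appointed at a step $s\ge t-2$. The mass behind it was then at most $w_s(\beta_s+\xi_s)\le\beta/3$, and has not grown since.

If the long side has mass above $\beta$, the point with mass exactly $\beta$ behind it is therefore interior to the bracket. Take $q_t$ slightly beyond this point. If the long side has mass at most $\beta$, take $q_t$ close to $m$. With no incumbent, argue in the same way with $0$ in place of $m$.

After R0, R1 or R2, the long side has mass at most $\beta+\xi$, and the short side at most $\alpha-\beta+2\xi+w(\beta+\xi)$. After R3 the total mass is at most $2\beta/3+w(\alpha+\beta+2\xi)\le\beta$. Now apply (1). ∎

The same bounds show that the total mass after step $t$ is at most $2\alpha_t$, and that after step $n$ it is at most $(1+o(1))\alpha_n$.

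We next estimate $\alpha_n$. For $t\le M$ we have $w_t=O(p)$, $1/u_t-1+w_t=u_t$, and
$$\log u_t=-\log\tau+w_t/\sqrt5+O(w_t^2).$$
Here $u_t$ is a smooth increasing function of $w_t$. For $t<M$ we have $w_t-w_{t+1}\le\sqrt5(J_t-J_{t+1})/(\delta n)$, and hence
$$\log\theta_t=O\big(n^{-2}+(J_t-J_{t+1})/n\big).$$
Also $\theta_M=1+o(1)$, since $u_M$ and $u_{M+1}$ both tend to $1/\tau$. For $M<t<n$ we have $1/u_t-1=u_{t+1}$, so $\log\theta_t=O(p^{1/4})$.

It follows that $\alpha_{t+1}\le0.7\alpha_t$ for all $t<n$, and that $\sum\log\theta_t=o(k)$. Moreover $\sum_{t\le M}w_t^2=o(k)$ and $\tau^MF_T\sim F_n$. Therefore
$$\text{final mass}\ \le\ \frac{L}{F_n}\exp\Big(\sum_{t\le M}\frac{J_t+\delta k}{N_t}+o(k)\Big). \tag{2}$$

A small mass does not by itself prevent the remaining candidates from being scattered. The markers serve this purpose.

**Lemma 3.** *Let $I=[x,z]\subseteq[0,L]$.*

*(a) Suppose $I$ contains none of $q_1,\dots,q_s$, where $s\ge0$, and $x$ and $z$ are each charged at most $j$ times in steps $s+1,\dots,t$. Then each point of $I$ is charged at most $3j$ times in these steps.*

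*(b) If $z-x>1$, and $x$ and $z$ each carry at most $k$ charges after step $t$, then $I$ contains no $q_s$ with $s\le t-T$.*

Proof. (a) The sets charged by R1 and R2 extend to an end of $[0,L]$. So a step that charges a point of $I$, but neither $x$ nor $z$, uses R3 with a left guard lying in $I$. That guard was appointed after step $s$, and $x$ was charged at its appointment. Since R3 drops the guard, there are at most $j$ such steps.

(b) Suppose $q_s\in I$ with $s\le t-T$. Then $I$ contains one of the markers of $q_s$. By (a), and since $n=k/p\le p^{-2k}$, the mass of $I$ after step $t$ is at least $p^{6k}\xi_s\ge p^{10k}\alpha_s/2$. But the total mass is at most $2(0.7)^T\alpha_s\le2p^{14k}\alpha_s$, a contradiction. ∎

*Proof of the lower bound.* Call a point a *survivor* if it has at most $k$ charges at the end. By Lemma 1 the peak is a survivor. So the procedure succeeds unless there are survivors $x,z$ with $z-x>1$. Suppose there are.

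By Lemma 3(b), $I=[x,z]$ contains none of $q_1,\dots,q_M$. Hence, for $t\le M+1$, all points of $I$ carry the same number of charges before step $t$. Call this number $k-j_t$, and put $j_t=k$ for $t\le0$. We claim that
$$j_t\le J_t\le j_{t-T}\qquad(1\le t\le M).$$
The first inequality follows from the definition of $J_t$. For the second we may assume $J_t>0$ and $t>T$. Take a point $y$ with $k-J_t$ charges before step $t$. By Lemma 3(b), the smallest interval containing $y$ and $I$ contains no point read before step $t-T$. So $y$ had $k-j_{t-T}$ charges before that step, and the claim follows.

Consequently $\sum_{t\le M}(J_t-j_t)/N_t\le kT/(\delta n)=o(k)$. Also $\sum_{t\le M}1/N_t\le\log(2/\delta)$.

Put $j=j_{M+1}$. For $j<i\le k$ let $t_i$ be the step at which $j_t$ falls from $i$ to $i-1$. For $1\le i\le j$ let $t_i=M$. Then
$$\sum_{t\le M}\frac{j_t}{N_t}=\sum_{i=1}^k\sum_{t\le t_i}\frac1{N_t}\le\sum_{i=1}^k\log\frac{(1+\delta)n}{N_{t_i}}+o(k).$$
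Thus (2) becomes
$$\text{final mass}\ \le\ \frac L{F_n}\,(2/\delta)^{\delta k}e^{o(k)}\prod_{i=1}^k\frac{(1+\delta)n}{N_{t_i}}.$$

On the other hand, $w_{t_i}\ge\sqrt5\,i/N_{t_i}$ for $i>j$, and $p^{3/4}\ge\sqrt5\,k/N_M$. By Lemma 3(a) with $s=M$, the final density on $I$ is at least
$$p^{3j/4}\prod_{i>j}w_{t_i}\ \ge\ \prod_{i=1}^k\frac{\sqrt5\,i}{N_{t_i}}.$$
Since $I$ is longer than 1, the final mass exceeds this product. On comparing the two bounds the $N_{t_i}$ cancel, and for small $p$ we get
$$L>F_n\,\frac{k!}{n^k}\left(\frac{\sqrt5}{(1+\delta)(2/\delta)^\delta e^{\delta}}\right)^k.$$

The procedure therefore succeeds when $L$ equals the right side. As $k!/n^k\ge(1-p)^k/\binom nk$, the lower bound follows by taking first $\delta$ and then $\gamma$ small.

#### The Upper Bound

*A comparison sequence.* In this section $\delta$ is a sufficiently small positive number, and the constants in $O$ are absolute. Put
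$$\eta=\delta^3,\qquad A=\eta^{-2},\qquad c=(1+5\delta)\sqrt5,\qquad \nu=\lceil1/\delta\rceil,\qquad s_k=(A+1/\eta)k.$$
Let $V_0=1$, and for $k\ge1$ let
$$V_k(x)=\frac{(x-Ak)^k}{k!\,c^k}\quad(x\ge s_k),\qquad V_k(x)=V_k(s_k)e^{-\eta(s_k-x)}\quad(x\le s_k).$$
We prove by induction on $k$ that
$$F_{n,k}\le\frac{(1+\delta)\tau^{n+1}}{\sqrt5\,V_k(n)}\qquad(n\ge\nu). \tag{3}$$
For $k=0$ this follows from $F_{n,0}=F_n$.

Fix $k\ge1$. Write $B_n$ for the right side of (3), and $G_n$ for the same expression with $k-1$ in place of $k$. The logarithmic derivative of $V_k$ is
$$\rho(x)=1\big/\max\big(1/\eta,\ (x-Ak)/k\big).$$
It is nonincreasing and at most $\eta$, and $\rho(x)=(1+O(\eta))\rho(n)$ for $|x-n|\le1$. In particular $B_{n+1}/B_n$ and, likewise, $G_{n+1}/G_n$ equal $\tau+O(\eta)$.

Put $\omega_n=(1+\delta)\sqrt5\,\rho(n)\le3\eta$. We need three facts:
$$\omega_nG_n\le(1-3\delta)B_n, \tag{4}$$
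$$B_{n+1}\ge B_{n-1}+\big(1-(1-\delta/2)\omega_n\big)B_n, \tag{5}$$
$$B_n\ge3F_n\quad\text{for }n=\nu,\ \nu+1. \tag{6}$$

For (4), the formula for $V_k$ gives $V_{k-1}/V_k\ge c\rho$ when $x\ge s_k$. This persists for $x<s_k$, where the ratio is nonincreasing and $\rho$ is constant. Hence $\omega_nG_n\le B_n(1+\delta)/(1+5\delta)$.

For (5), the identities $\tau-1/\tau=1$ and $\tau+1/\tau=\sqrt5$ give
$$(B_{n+1}-B_{n-1})/B_n=1-\sqrt5\,\rho(n)(1+O(\eta)).$$

For (6), the bound $k!\ge(k/e)^k$ gives $V_k(0)\le(e^{-1/\eta}/(c\eta))^k$, so that $V_k(\nu+1)\le eV_k(0)\le1/3$.

*Two inequalities.* Put $\psi_n(u)=\omega_nu(1+\delta u/G_n)$, so that $\psi_n(u)\le\psi_{n-1}(u)$ for $u\ge0$. Let $W_n$ be the set of quadruples $(a',a,b,b')$ with entries in $[0,G_n]$ such that both the quadruple and its reverse satisfy
$$a+b+\psi_n(a')+\omega_n\min(b',B_n)\le B_{n+1}, \tag{I}$$
$$a+\omega_nb+\omega_n\min(a',B_{n+1})\le B_n. \tag{II}$$
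Below, $a$ and $b$ will be the gaps next to the best point, and $a'$ and $b'$ the gaps that one false reading could reopen.

**Lemma 4.** *Let $n>\nu$.*

*(a) If $(z,a,b,b')\in W_{n-1}$, $0\le u\le G_{n-1}$ and $u+z\le G_n$, then $(u+z,a,b,b')\in W_n$. In particular $W_{n-1}\subseteq W_n$.*

*(b) If $(a',g_1,g_2,g_3)$ and $(g_1,g_2,g_3,b')$ are in $W_{n-1}$, then each of $(a',g_1,g_2+g_3,b')$ and $(a',g_1+g_2,g_3,b')$ is in $W_n$, provided its entries are at most $G_n$.*

Proof. Write $\omega=\omega_n$.

(a) By (4), the left side of (I), in either orientation, increases by at most
$$\omega G_{n-1}+\delta\omega G_n+\omega B_n\le\big((1-3\delta)(1/\tau+\delta)+O(\eta)\big)B_n.$$
Since $3/\tau>1$, this is less than $B_{n+1}-B_n=(1/\tau+O(\eta))B_n$. The left side of (II) increases by at most $\omega B_{n+1}\le B_n-B_{n-1}$.

(b) By symmetry it suffices to treat one orientation. Inequality (II) gives $g_1,g_3\le B_{n-1}$. From (I) for the first quadruple, and (II) for the reverse of the second,
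$$g_1+g_2+\psi_{n-1}(a')+\omega g_3\le B_n,\qquad g_3+\omega g_2+\omega b''\le B_{n-1},$$
where $b''=\min(b',B_n)$.

Let $a,b$ be the middle entries of the new quadruple. In both cases $a+\omega b\le g_1+g_2+\omega g_3$, so the first inequality gives (II).

Let $S=a+b+\psi_n(a')+\omega b''$. Adding the two inequalities and $\omega g_1\le\omega B_{n-1}$, we obtain
$$(1+\omega)S\le B_n+(1+\omega)B_{n-1}+\omega^2B_n+\big[(1+\omega)\psi_n(a')-\psi_{n-1}(a')\big].$$
Since $a'\le G_n$ and $G_n\ge\frac32G_{n-1}$, the term in square brackets is at most
$$2\omega^2a'-\frac{\delta\omega a'^2}{2G_n}\le\frac{2\omega^3G_n}{\delta}\le\frac{2\omega^2B_n}\delta .$$
As $\omega\le3\delta^3$, we get $S\le B_{n-1}+(1-\omega+O(\delta^2)\omega)B_n$. Now (5) gives (I). ∎

*The adversary.* A *record* is a finite list of readings, including readings at $0$ and $L$, with two properties. Repeated readings at a point agree. The readings increase strictly with position up to an interior point $m$, and decrease strictly after it.

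Let $l<m<r$ be the recorded neighbors of $m$, and put $a=m-l$, $b=r-m$. If $l>0$ and $l$ has been read only once, let $l'$ be the next recorded point to its left. Otherwise let $l'=l$. Put $a'=l-l'$, and define $b'$ symmetrically.

A record is *$n$-solvable* if some procedure locates the peak in a unit interval with $n$ further readings, whenever at most $k$ readings in all are false. For such a record,
$$a',a,b,b'\le F_{n,k-1}. \tag{7}$$
Moreover, if that procedure next reads at $q\in(l',l]$, then
$$q-l'\le F_{n-1,k-1}. \tag{8}$$

To see this, take a closed interval $I\subset(l',l)$. Outside $I$, fix $f$ as a bounded function, strictly increasing to the left of $I$ and strictly decreasing to the right, which agrees with every recorded reading except the one at $l$. That reading is then too low. On $I$ put $f=H+\arctan h$, where $H$ is a large constant and $h$ is any unimodal function on $I$.

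Then $f$ is unimodal and has the same peak as $h$. The procedure thus locates the peak of $h$ with $n$ readings, of which $k-1$ may be false. This proves (7) for $a'$, and symmetrically for $b'$. The same construction works for $a$ and $b$, with no recorded reading false. For (8), take $I\subset(l',q)$, so that the next reading falls outside $I$.

**Lemma 5.** *Let a record be $n$-solvable. Put $N=n$ if $m$ has been read once, and $N=n+1$ otherwise. If $N\ge\nu$, then $(a',a,b,b')\in W_N$.*

Proof. By (7) and the induction on $k$, the entries are at most $F_{N,k-1}\le\min(G_N,F_N)$. For $N=\nu$ and $N=\nu+1$ the assertion follows from (6).

For $N\ge\nu+2$ we use induction on $n$. Let $q$ be the next point chosen. Every record obtained by answering at $q$ is $(n-1)$-solvable. Call an answer *neutral* if it repeats the earlier reading at $q$ or, when $q$ is new, lies strictly between the readings at its neighbors.

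If $q=m$, answer neutrally. The quadruple is unchanged and belongs to $W_n\subseteq W_N$.

If $q\in(l',l]$, answer neutrally. This gives $(l-q,a,b,b')\in W_{N-1}$. Apply Lemma 4(a) with $u=q-l'$, using (8). The corresponding case on the right is symmetric.

For any other $q$ outside $(l,r)$, a neutral answer leaves the quadruple unchanged, so it lies in $W_{N-1}\subseteq W_N$.

In the remaining case, $q$ and $m$ divide $(l,r)$ into three parts of lengths $g_1,g_2,g_3$. Consider two answers: one above the reading at $m$, and one below it but above all other readings.

If $m$ has been read once, these answers show that $(a',g_1,g_2,g_3)$ and $(g_1,g_2,g_3,b')$ lie in $W_{N-1}$.

If $m$ has been read more than once, the same conclusion is immediate for the lower answer. The higher answer gives the other quadruple with one outer entry $g\in\{g_1,g_3\}$ replaced by $0$, and places it in $W_{N-2}$. By (7) for the lower answer, $g\le F_{n-1,k-1}\le G_{N-2}$. So Lemma 4(a) restores this entry and gives membership in $W_{N-1}$.

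In either event Lemma 4(b) completes the proof. ∎

*Proof of the upper bound.* For $n=\nu$, (3) follows from (6) and $F_{n,k}\le F_n$.

Let $n>\nu$, and suppose $n$ readings suffice on $[0,L]$. Answer the first reading and supply two more free of cost, so that $0$, one interior point, and $L$ have readings $0,1,0$. This record is $(n-1)$-solvable and has $a+b=L$. Lemma 5 and (I) give $L\le B_n$, which proves (3).

If $k\ge1$ and $Ak\le\delta n$, then $n\ge\max(s_k,\nu)$, and (3) yields
$$F_{n,k}\le(1+\delta)^2F_n\,\frac{k!}{n^k}\left(\frac{(1+5\delta)\sqrt5}{1-\delta}\right)^k.$$
Since $k!/n^k\le1/\binom nk$ and $\delta$ is arbitrarily small, the proof of Theorem 1 is complete.

For fixed $k$ the theorem says that
$$F_{n,k}\sim 5^{k/2}\,k!\,F_n/n^k,\qquad\text{and in particular}\qquad F_{n,1}\sim\tau^{n+1}/n.$$
An interval of length $L$ therefore requires $\log_\tau L+k\log_\tau\log L+O_k(1)$ readings. The leading term, about $1.44\log_2L$, is the same as without errors. Pairs of neighboring readings need about $2\log_2L$, and repeating each Fibonacci reading until $k+1$ agree needs about $(k+1)\log_\tau L$.

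Since $u_t$ is close to $1/\tau$ except in the last few steps, our procedure is in effect the golden section applied to mass instead of length. The theorem does not give $F_{n,k}$ exactly when $k\ge1$, and it does not cover ratios $k/n$ that are not small.

#### The Case of Persistent or One-Sided Errors

Call the errors *persistent* if the readings are the values of a fixed function that differs from $f$ at no more than $k$ points. Call them *one-sided* if every false reading is too low.

**Theorem 2.** *Theorem 1 remains true if the errors are known to be persistent, or one-sided, or both.*

Proof. Our procedure never reads a point twice. It therefore meets at most $k$ false readings in each of these models, and the lower bound stands.

In the proof of (7) and (8), the one false reading introduced is too low, and the map $h\mapsto H+\arctan h$ preserves the direction of later errors. So the whole proof of the upper bound applies to one-sided errors.

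Finally, a procedure for persistent errors may be assumed never to repeat a point. It then also succeeds against errors that are not persistent, since any run with at most $k$ false readings at distinct points arises from a fixed altered function. This holds with or without the one-sided restriction, so the upper bounds carry over. ∎

For yes-or-no questions with a fixed number $k$ of lies, knowing the direction of the lies gains a factor $2^k$ [11]. Here, knowing that the errors are underestimates does not change the leading term.
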